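# The Number of Linearly Separable Dichotomies of Random Bipolar Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's formula counts the linearly separable dichotomies of $m$ patterns in general position in $R^n$, but bipolar patterns are never in general position once $m\ge 2n-1$. This paper determines how many dichotomies random bipolar patterns lose, for every sample size up to the whole cube. The loss is given, up to a factor $1+O(e^{-\sqrt n})$, by an explicit sum over pairs of coordinates and dependent quadruples of patterns. The sum is exact for $m\le 2n-C\sqrt n$. In particular, Cover's formula holds without error until two coordinates agree, or disagree, on $n$ patterns. This happens at $m=2n-(1+o(1))\sqrt{8n\log n}$, with Gumbel fluctuations.

**Key words.** function counting theorem, general position, generalized Hopfield network, perceptron, random sign matrix

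## 1. Introduction

Each neuron of a generalized Hopfield network (GHN) is a perceptron acting on the states of the other neurons. What the network can store is therefore governed by the number of dichotomies of the sample patterns that a perceptron can realize. Cover [1] computed this number for patterns in general position. In $\{-1,1\}^n$, however, general position is impossible for $m\ge2n-1$ patterns, because $n$ of them lie in one of the two hyperplanes $x_1=\pm x_2$. Füredi [2] showed that the threshold $2n$ nevertheless survives, and Budinich [3] bounded the loss in terms of dependent subsets. This leaves open how long Cover's formula holds exactly, and what replaces it afterwards.

Wu, Ma and Cheng [4] derived the capacity $2(n-1)$ of the GHN from an estimate of the probability of general position. That estimate rests on their Lemma 6, according to which a random binary matrix with distinct rows is singular with superexponentially small probability. The lemma is not correct, since two given columns coincide with probability $2^{-n}$. After the work of Komlós [5] and of Kahn, Komlós and Szemerédi [6], the singularity probability of a sign matrix was shown to be $(1/2+o(1))^n$ by Tikhomirov [7], and its sharp asymptotics were found by Hu, Song and Wu [8]. A union bound at this rate gives general position only up to about $1.29n$ patterns, the constant that appears in [9]. The independence of all subsets of size $(1-\delta)n$ is treated in [10]. For the whole cube, Xie [12] recently proved that Cover's number is correct up to a factor $1+O(n^{-99})$, improving estimates based on [6, 11]. These results do not determine the loss.

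In this paper we determine the loss for all sample sizes and locate the pattern at which it first appears. The main difficulty is that there are nearly $4^n$ subsets of size $n$ at the threshold, so the estimates must go far below the singularity probability itself. Section 2 states the results. Section 3 bounds the probability of a long linear dependence by $4^{-n}e^{O(\sqrt n)}$. Section 4 turns this bound into the count of dichotomies, and Section 5 concludes.

## 2. The Main Theorem

Let $\mathcal S=\{X^1,\dots,X^m\}\subset\{-1,1\}^n$. We write $D(\mathcal S)$ for the number of homogeneously linearly separable dichotomies of $\mathcal S$. This is the number of sign sequences $(\operatorname{sgn}W^{\rm T}X^\mu)_{\mu\le m}$ as $W$ ranges over the vectors orthogonal to no pattern. If $\mathcal S$ is in general position, that is, if any $n$ or fewer patterns are linearly independent, then $D(\mathcal S)$ equals Cover's number

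$$D_0(m,n)=2\sum_{k=0}^{n-1}\binom{m-1}{k}.$$

In a GHN, neuron $i$ sees the patterns $\mathcal S(i)$ obtained by deleting coordinate $i$. The network thus realizes $\prod_iD(\mathcal S(i))$ maps on $\mathcal S$ in one synchronous step with nonzero fields.

Repeating or negating a pattern does not change $D(\mathcal S)$, so we use the following model.

DEFINITION 1. A *random sample set* of size $m\le2^{n-1}$ consists of $m$ independent uniform patterns, conditioned on no two being equal or opposite.

DEFINITION 2. The *pair hyperplanes* are the $n(n-1)$ hyperplanes $x_i=\pm x_j$, $i<j$. They form the family $\mathcal H$. For a hyperplane $H$, let $N_H$ be the number of patterns of $\mathcal S$ in $H$. Let $Q$ be the number of linearly dependent four-element subsets of $\mathcal S$.

Logarithms are natural, and $\binom ab=0$ unless $0\le b\le a$.

THEOREM 1. *There is an absolute constant $C_0$ such that the following holds for all large $n$ and every $1\le m\le2^{n-1}$. With probability at least $1-e^{-\sqrt n}$, a random sample set of size $m$ satisfies*

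$$D(\mathcal S)=D_0(m,n)-2(1+\vartheta)\left[\sum_{H\in\mathcal H}\binom{N_H-1}{n-1}+Q\binom{m-4}{n-4}\right],\qquad|\vartheta|\le e^{-\sqrt n},\tag{1}$$

*with $\vartheta=0$ and $Q=0$ if $m\le2n-C_0\sqrt n$.*

Now let the patterns arrive one at a time. Let $T_n$ be the first $m$ at which Cover's formula fails, which is also the first $m$ at which general position fails. Let $T_n^*$ be the first $m$ at which some pair hyperplane contains $n$ patterns.

COROLLARY 1. *For large $n$ we have $P(T_n=T_n^*)\ge1-e^{-\sqrt n}$. For every real $y$,*

$$\lim_{n\to\infty}P\left(T_n>2n-\sqrt{8n\log n}+\sqrt{\frac n{2\log n}}\Big(y+\tfrac12\log(8\pi\log n)\Big)\right)=\exp(-e^y).\tag{2}$$

COROLLARY 2. *The following hold in probability as $n\to\infty$.*

(i) *If $m/n\to\alpha>2$, then*
$$\frac1n\log\big(D_0(m,n)-D(\mathcal S)\big)\to\frac\alpha2\log\frac\alpha2-\Big(\frac\alpha2-1\Big)\log\Big(\frac\alpha2-1\Big).$$

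(ii) *If $n^3<m\le2^{n-1}$, then*
$$1-\frac{D(\mathcal S)}{D_0(m,n)}=(1+o(1))\left[\frac{2n^2}{2^n}+\frac{mn^3}3\Big(\frac38\Big)^n\right].$$

Thus nothing is lost before $T_n$. From $T_n$ until $m=(4/3+o(1))^n$ the loss is due to pairs of coordinates, and afterwards to quadruples of patterns. At $m=2^{n-1}$, part (ii) identifies the error term in [12].

Corollary 1 also supplies the step missing in [4]. Together with Hoeffding's inequality, it shows that for $m\le2(n-1)(1-\varepsilon)$ each $\mathcal S(i)$ is in general position with probability $1-o(1/n)$.

## 3. Lemmas

A *circuit* is a minimal linearly dependent family of vectors. We call a circuit in $R^n$ *long* in two cases: it has between $9$ and $n-1$ elements, or it has $n$ elements and spans a hyperplane whose normal has at least $9$ nonzero coordinates. The aim of this section is Lemma 8, which bounds the probability of a long circuit. That short relations should dominate singularity was conjectured in [6, 13].

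In this section random sign vectors and matrices have independent uniform entries, $n$ and $d$ are large, and $C,c$ are positive constants that may change from line to line. For a random sign vector $x$ put

$$\rho(y)=P(x\cdot y=0),\qquad\mathcal L(y,t)=\sup_aP(|x\cdot y-a|\le t).$$

We use the following standard facts.

(a) (Erdős [14]) If $y$ has at least $k$ nonzero coordinates, then $\mathcal L(y,0)\le\beta_k=\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. Here $\beta_3=3/8$, $\beta_5=5/16$ and $\beta_9=63/256$. If $k$ coordinates have modulus at least $b>0$, then $\mathcal L(y,t)\le(1+t/b)k^{-1/2}$.

(b) (Berry–Esseen) $\mathcal L(y,t)\le C(t+\|y\|_\infty)/\|y\|$, where $\|\cdot\|$ is the Euclidean norm.

(c) ([6, 11]) Suppose that a random vector has independent coordinates, none of which takes any value with probability above $a$. Then it lies in a given subspace of codimension $j$ with probability at most $a^j$.

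(d) For every $\gamma$ there is $L_0\ge1$ such that a random sign matrix with at most $d$ rows and columns has norm above $L_0\sqrt d$ with probability at most $e^{-\gamma d}$.

(e) ([15, Lemma 2.2]) If $\zeta_1,\dots,\zeta_r$ are independent and $P(|\zeta_i|\le t)\le at$ for all $t\ge\eta$, then $P(\sum\zeta_i^2<t^2r)\le(Cat)^r$ for all $t\ge\eta$.

The first three lemmas show that a null vector with no zero coordinate is orthogonal to very few sign vectors. The overall scheme is Tikhomirov's [7]. Fourier moments and approximate relations, which appear in Lemma 1, were applied to the singularity problem in [8].

LEMMA 1. *For all $L\ge1$ and $\gamma>0$ there is $C_1$ with the following property. If $2^{-d+C_1\sqrt d}\le\eta\le1$, then the set of $y\in R^d$ such that*

$$\|y\|\le L\sqrt d,\qquad\#\{i:|y_i|\ge\tfrac12\}\ge d/10,\qquad\mathcal L(y,\eta)\ge50\eta/\sqrt d$$

*has Lebesgue measure at most $e^{-\gamma d}$.*

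*Proof.* The standard Gaussian density is at least $e^{-(L^2+2)d/2}$ on this set. Since $\gamma$ is arbitrary, it suffices to prove the bound for Gaussian measure.

The function $\int_{-1}^1(1-|\theta|)e^{i\theta s}d\theta$ is nonnegative, and is at least $1/2$ for $|s|\le2$. Hence for each $y$ in the set there is $a\in\eta\mathbb Z$ with $|a|\le Ld+2$ and

$$\frac{25}{\sqrt d}\le\int_{|\theta|\le1/\eta}(1-\eta|\theta|)\,e^{-i\theta a}\prod_j\cos(\theta y_j)\,d\theta.\tag{3}$$

There are at most $3^d$ values of $a$. Put $\theta_0=1/(5L)$ and $\Theta=\exp(d^{2/3})$. Split the integral into the real numbers $I_0,I_1,I_2$ according as $|\theta|\le\theta_0$, $\theta_0<|\theta|\le\Theta$ or $|\theta|>\Theta$.

At least $d/20$ coordinates of $y$ have modulus in $[1/2,5L]$. Therefore $|I_0|\le\int e^{-\theta^2d/160}d\theta\le23/\sqrt d$, and $|I_1|$ or $|I_2|$ is at least $d^{-1/2}$. We now fix $a$ and let $y$ be standard Gaussian.

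For $|\theta|\ge\theta_0$ the density of $\theta y_1$ modulo $\pi$ is at most $CL$, so $E|\cos\theta y_1|^r\le CL/\sqrt r$. Hölder's and Markov's inequalities with $r=\lfloor d^{1/4}\rfloor$ give

$$P(|I_1|\ge d^{-1/2})\le(2\Theta\sqrt d)^r(CL/\sqrt r)^d=d^{-d/8+o(d)}.$$

For $I_2$ we take instead the even integer $r\in[\sqrt d,\sqrt d+2)$. Let $\xi$ be uniform in $\{-1,1\}^r$, and let $\Omega=\{\theta\in R^r:\Theta<|\theta_j|\le1/\eta\text{ for all }j\}$. Expanding the power and integrating over $y$ gives

$$EI_2^r\le\int_\Omega\kappa(\theta)^dd\theta,\qquad\kappa(\theta)=Ee^{-(\xi\cdot\theta)^2/2}.$$

For $\theta\in\Omega$ let $V$ be the span of the sign vectors $\xi$ with $|\xi\cdot\theta|\le r$. Write $\dim V=s=r-k$. If $V$ contained the $j$th coordinate vector, Cramer's rule and Hadamard's inequality would give $|\theta_j|\le r^{2+r/2}<\Theta$. So $V$ contains no coordinate vector, and in particular $k\ge1$.

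On $V$, some $k$ coordinates are linear forms in the other $s$. Each of these $s$ variables occurs in some form, since $V$ contains no coordinate vector. One form therefore involves at least $s/k$ variables. By (a), $V$ contains at most $2^sb_k$ sign vectors, where $b_k=\min(1,2\sqrt{k/s})$ and $b_r=1$. Consequently

$$\kappa(\theta)^d\le(2^{-k}b_k+e^{-r^2/2})^d\le2(2^{-k}b_k)^d.$$

The part of $\Omega$ on which $\dim V=s$ has volume at most $2^{rs}(2r)^s(2/\eta)^k$. To see this, choose $s$ independent sign vectors with $|\xi\cdot\theta|\le r$ and complete them by $k$ coordinate vectors to a nonsingular integer matrix. It follows that

$$EI_2^r\le3^d\sum_{k=1}^r2^{-k(C_1\sqrt d-1)}b_k^d.$$

Let $0<\varepsilon\le1/2$. A term with $k\le\varepsilon r$ is at most $(3\sqrt\varepsilon)^d$, and a term with $k>\varepsilon r$ is at most $2^{-\varepsilon C_1d/2}$. We choose $\varepsilon$ small and then $C_1$ large. Markov's inequality and the union bound over $a$ finish the proof. □

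In the next two lemmas $B$ is a random $(d-1)\times d$ sign matrix and $h=\lfloor d/4\rfloor$. We write $v_1^*\ge\dots\ge v_d^*$ for the moduli of the coordinates of $v$, and $v_J$ for the part of $v$ supported on $J$.

LEMMA 2. *For every $\gamma>0$ there are $k,L\ge1$ such that, with probability at least $1-e^{-\gamma d}$, we have $\|B\|\le L\sqrt d$ and every $v$ with $Bv=0$ satisfies*

$$\Big(\sum_{i>k}(v_i^*)^2\Big)^{1/2}\le L\sqrt d\,v_h^*.\tag{4}$$

*Proof.* Take $L_0$ from (d) with exponent $\gamma+1$, and assume $\|B\|\le L_0\sqrt d$. For a small $\varepsilon$ put $k=\lceil\varepsilon^{-2}\rceil$ and $L=\max(L_0,1/\varepsilon)$.

Suppose that a null vector $v$ violates (4), and scale it so that the left side equals $1$. Let $J$ index its $k$ largest coordinates and $J'$ the next $h-k$. The remaining part of $v$ has norm below $\varepsilon$. Approximate $v_{J'}$ within $\varepsilon$ by a point $y$ of a fixed net of the unit ball of $R^{J'}$, of size at most $(3/\varepsilon)^h$. Then $\|B(v_J+y)\|\le2L_0\varepsilon\sqrt d$. Hence at least $3d/4-1$ rows $x$ of $B$ satisfy $|x\cdot(v_J+y)|\le4L_0\varepsilon$.

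We also have
$$\mathcal L(v_J+y,6L_0\varepsilon)\le CL_0\varepsilon.\tag{5}$$
If $v_k^*\ge\varepsilon$, this follows from (a). Otherwise $\|y\|_\infty\le2\varepsilon$ and $\|y\|\ge1/2$, and it follows from (b).

For $\xi\in\{-1,1\}^J$ let $f(\xi)$ be $\xi\cdot v_J$ rounded to $\varepsilon\mathbb Z$ if $|\xi\cdot v_J|\le2\sqrt d$, and $\infty$ otherwise. Since $k$ is fixed, there are only $d^{O(1)}$ such functions. The rows found above satisfy $|f(x_J)+x\cdot y|\le5L_0\varepsilon$. For every fixed $(J,J',y,f)$ that arises in this way, a random row does so with probability at most $CL_0\varepsilon$, by (5). The union bound over these data and over the set of rows is

$$6^dd^{O(1)}(3/\varepsilon)^{d/4}(CL_0\varepsilon)^{3d/4-1},$$

which is below $e^{-(\gamma+1)d}$ when $\varepsilon$ is small. □

LEMMA 3. *For every $\gamma>0$ there is $C$ such that, with probability at least $1-e^{-\gamma d}$, every $v$ with $Bv=0$ and no zero coordinate satisfies $\rho(v)\le2^{-d+C\sqrt d}$.*

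*Proof.* We work on the event of Lemma 2 with exponent $\gamma+1$. Scale $v$ so that $v_h^*=1$, and let $J$ index its $k$ largest coordinates. Let $y\in R^{d'}$, $d'=d-k$, consist of the other coordinates. Then

$$\|y\|\le L\sqrt d,\qquad\#\{i:|y_i|\ge1\}\ge d/5.\tag{6}$$

Take $C_1$ from Lemma 1 with parameters $2L$ and $\gamma_1$, where $\gamma_1$ will be chosen last. Let $\eta_0$ be the least power of two that is at least $2^{-d'+C_1\sqrt{d'}}$. Since $\rho(v)\le\mathcal L(y,\eta_0)$, we are done unless $\mathcal L(y,\eta_0)>400\eta_0/\sqrt d$.

By (a), $\mathcal L(y,t)\le5t/\sqrt d$ for $t\ge1$. Taking the largest power of two at which the first inequality below holds, we obtain $\eta\in[\eta_0,1/2]$ with

$$\mathcal L(y,\eta)>400\eta/\sqrt d,\qquad\mathcal L(y,t)\le800t/\sqrt d\quad(t\ge\eta).\tag{7}$$

Let $\mathcal N$ be a maximal $\eta$-separated subset of the set of all vectors satisfying (6) and (7). Take $y'\in\mathcal N$, and let $g$ be uniform in the ball of radius $\eta/2$. For each sign vector $x$, Chebyshev's inequality gives $P(|x\cdot g|>\eta)\le1/4$. Hence $E\mathcal L(y'+g,2\eta)\ge\frac34\mathcal L(y',\eta)$. So, with probability at least $\mathcal L(y',\eta)/4\ge2^{-d-2}$, we have $\mathcal L(y'+g,2\eta)\ge\frac12\mathcal L(y',\eta)$. In that case $y'+g$ belongs to the set of Lemma 1 in dimension $d'$ at scale $2\eta$. The balls about the points of $\mathcal N$ have disjoint interiors and volume at least $(\eta/\sqrt d)^{d'}$. Therefore

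$$|\mathcal N|\le2^{d+2}e^{-\gamma_1d'}(\sqrt d/\eta)^{d'}.$$

Choose $y'\in\mathcal N$ within $\eta$ of $y$. Let $f(\xi)$ be the point of $\eta\mathbb Z\cap[-2Ld,2Ld]$ nearest to $\xi\cdot v_J$. There are at most $3^{2^kd}$ such functions. Every row $x$ of $B$ has $|x\cdot v_J|\le Ld$, so

$$\sum_{\text{rows }x}\big(f(x_J)+x_{J^c}\cdot y'\big)^2\le(L+1)^2\eta^2d<(3L\eta)^2(d-1).$$

For fixed $\eta,J,f,y'$ this has probability at most $(CL\eta/\sqrt d)^{d-1}$, by (7) and (e). As $d'\le d-1$, the union bound is at most

$$d^{k+1}3^{2^kd}\,2^{d+2}(CL)^de^{-\gamma_1d'}.$$

This is below $e^{-(\gamma+1)d}$ for large $\gamma_1$. □

LEMMA 4. *Let $\pi(s)$ be the probability that $s\le n$ random vectors of $\{-1,1\}^n$ form a circuit. Then*

$$\pi(s)\le\binom n{s-1}\beta_s^{\,n-s+1},\qquad\sum_{s=9}^{n-1}\binom ns\pi(s)\le4^{-n}e^{C\sqrt n}.\tag{8}$$

*Proof.* Some $s-1$ of the $n$ coordinates determine the relation $v\in R^s$ up to scale, and $v$ has no zero entry. Given these, each other coordinate satisfies the relation independently with probability $\rho(v)\le\beta_s$. This proves the first bound.

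Since $\beta_9<1/4$, that bound gives $\binom ns\pi(s)\le4^{-n}$ for $9\le s\le\delta n$, where $\delta$ is a small constant. It gives the same for $\delta n<s\le n/2$, since there $\beta_s\le(\delta n)^{-1/2}$.

For $n/2<s\le n-1$ put $j=n-s+1\ge2$. Lemma 3 with $d=s$ and $\gamma=6$ gives

$$\binom ns\pi(s)\le4^ne^{-3n}+\big(n^22^{-s+C\sqrt n}\big)^j.$$

The first term is below $4^{-n}$. The second is at most $4^{-n}e^{C\sqrt n}$ if $j\le5$, and at most $4^{-n}$ if $j\ge6$. □

It remains to treat a square matrix whose left and right null vectors both have full support. The preceding argument leaves only one independent row there, and gains only $2^{-n}$. We gain a second row by showing that $n-2$ rows almost determine the null vector. This requires control of the common divisors of its integer counterpart on the other side, which Lemmas 5 and 6 provide.

Let $d=n-2$, let $A$ be a random $d\times n$ sign matrix with columns $a_l$, and put $b_l=(a_l+\mathbf 1)/2\in\{0,1\}^d$. Let $q$ be a power of a prime $p$. A *$q$-relation* of $A$ is a vector $w\in(\mathbb Z/q)^d$, not divisible by $p$, such that $w\cdot a_l=0$ for all $l$ and $w\cdot b_l$ does not depend on $l$. For odd $p$ the last condition is automatic. Reducing a relation modulo a smaller power of $p$ gives a relation. For $b$ uniform in $\{0,1\}^d$ put

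$$\lambda(w)=\max_tP(w\cdot b=t).$$

The next proof adapts the comparison with sparse vectors from [6], which builds on Halász [16]. Restricting the primes to the divisors of a minor is an idea used in [17].

LEMMA 5. *Let $F$ be the event that $A$ has rank $d$ and has a $q$-relation $w$, for some prime power $q$, with $\lambda(w)>1/q+2n^{-7}$. Then $P(F)\le n^72^{-n}$.*

*Proof.* We first record an estimate that will be used twice. Consider the event that $A$ has rank $d$ and, for some odd prime $p$, has a $p$-relation $w$ of inclusion-minimal support, with support size $s$ and $\lambda(w)\le\lambda_0$. Its probability is at most

$$n^2\binom ns^2\lambda_0^{\,n-s}.\tag{9}$$

Indeed, the $s$ rows in the support have rank $s-1$ modulo $p$ and rank $s$ over $\mathbb Q$. In these rows choose $s-1$ columns that are independent modulo $p$, and one more column that makes the square submatrix nonsingular over $\mathbb Q$. Its determinant is divisible by $p$ and has modulus at most $n^{n/2}$. The submatrix thus leaves at most $n^2$ choices of $p$, and for each it determines $w$ up to a unit. The other $n-s$ columns are independent of the submatrix. This proves (9).

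*Sparse relations.* Always $\lambda(w)\le1/2$. If $q$ is $4$ or an odd prime and $w$ has at least three nonzero entries, then $\lambda(w)\le3/8$. To see this, take three nonzero entries including a unit, and fix the other variables. The solutions in $\{0,1\}^3$ contain no adjacent points. Four solutions would form a parity class, which forces all three entries to have order two.

We apply (9) for odd primes, and the union bound $\binom ns3^s\lambda_0^{n-1}$ for $q=4$. Here $\lambda_0=1/2$ for $s\le2$ and $\lambda_0=3/8$ otherwise. For a small constant $\delta$, we find that $A$ has rank $d$ and a relation with one of these moduli and support size at most $\delta n$ with probability at most $2n^62^{-n}$.

*Other relations.* If $F$ holds and no such sparse relation exists, then $A$ has a relation $w$ with two properties: $\lambda(w)>1/q+2n^{-7}$, and every multiple of $w$ of order at least three has more than $\delta n$ nonzero entries. Fix a pair $(q,w)$ with these properties. For $t\in\mathbb Z/q$ put

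$$f(t)=\sum_i\sin^2(\pi tw_i/q),\qquad T=\{t:f(t)\le14\log n\}.$$

Fourier inversion gives $\lambda(w)\le q^{-1}\sum_t\prod_i|\cos(\pi tw_i/q)|$. The product is at most $e^{-f(t)/2}$, and it vanishes when $t$ has order two. Hence $T$ contains an element $t_0$ of order at least three, and $\lambda(w)\le2|T|/q$.

Let $\ell=\lfloor n^{2/5}\rfloor$. Since $\sqrt f$ is subadditive, $f\le14\ell^2\log n$ on the $\ell$-fold sumset $\ell T$. The mean of $f$ over the multiples of $t_0$ exceeds $\delta n/2$, so one of them lies outside $\ell T$. Take a shortest path from $0$ to it with steps in the symmetric set $T$. The translates of $T$ by its vertices at distances $0,3,6,\ldots$ below $\ell$ are disjoint subsets of $\ell T$. Thus $|\ell T|\ge\ell|T|/3$.

Put $\mu=n^{-4/5}/\log n$. Let $y\in\mathbb Z^d$ have independent entries, equal to $1$ and to $-1$ with probability $\mu/2$ each and to $0$ otherwise. Then

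$$\sigma(w):=P(w\cdot y=0)=\frac1q\sum_t\prod_i\big(1-2\mu\sin^2(\pi tw_i/q)\big)\ge\frac1q\sum_{t\in\ell T}e^{-4\mu f(t)}\ge c\ell\lambda(w).\tag{10}$$

In particular $\sigma(w)\ge n^{-7}$.

Let $j=\lceil n/10\rceil$ and $r=d-j$. Take copies $y_1,\dots,y_r$ of $y$, independent of one another and of $A$. By (c), $y$ lies in a given subspace of dimension below $r$ with probability at most $(1-\mu)^j$. Also $P(\|y\|^2>2\mu n)\le e^{-c\mu n}$. Both bounds are $o(n^{-7})$. So, with probability at least $(\sigma(w)/2)^r$, the $y_i$ are linearly independent, are annihilated by $w$, and satisfy $\|y_i\|^2\le2\mu n$.

If $A$ has rank $d$, some set $J$ of $j$ of its columns completes such $y_i$ to a basis of $\mathbb Q^d$. Let $G_{J,w}$ be the event that the $y_i$ satisfy the norm bound and, with the columns in $J$, form a basis annihilated by $w$. The other $n-j>r$ columns are independent of this event. Therefore

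$$P(\operatorname{rank}A=d,\ w\text{ is a relation})\,(\sigma(w)/2)^r\le\lambda(w)^r\sum_JP(G_{J,w}).$$

Distinct pairs $(q,w)$ give distinct points $w/q$ of $(\mathbb Q/\mathbb Z)^d$. The number of such points that annihilate a given integer basis of $\mathbb Q^d$ is at most the modulus of its determinant. Hadamard's inequality thus gives $\sum_{(q,w)}P(G_{J,w})\le(2\mu n)^{r/2}n^{j/2}$. By (10), the present case has probability at most

$$2^n\big(C\sqrt{\mu n}/\ell\big)^rn^{j/2}\le n^{-n/5}.$$

Adding the two cases proves the lemma. □

LEMMA 6. *For $1\le K\le n-1$ let $E_K$ be the event that $A$ has rank $d$, $F$ fails, and $A$ has a $q$-relation with at least $K-1$ zero entries for some prime power $q\ge n^{4/3}/K$. Then $P(E_K)\le n^7(3n^{-1/3})^K$.*

*Proof.* Suppose first that $p\ge n^3$. Reduce the relation modulo $p$ and pass to a relation of minimal support. Its support size is $s\le n-K-1$, and $\lambda\le2n^{-3}$ because $F$ fails. By (9), this case has probability at most $n^2\sum_{j>K}(2/n)^j$.

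If $p<n^3$, we may assume $q\le n^6$, since a larger modulus can be reduced to a power of $p$ in $(n^3,n^6]$. As $F$ fails, we need only consider vectors with $\lambda(w)\le(1+2/n)/q$. For each $q$ the union bound over these vectors is

$$\binom d{K-1}q^{d-K+1}\Big(\frac{1+2/n}q\Big)^{n-1}\le e^2\Big(\frac{en}{Kq}\Big)^K\le e^2(en^{-1/3})^K.$$

Summing over $q\le n^6$ gives the result. □

The next lemma is deterministic. Primitive null vectors were used to count singular integer matrices by Katznelson [18], and divisibility of integer relations is the starting point of [12].

LEMMA 7. *Let $M$ be an $n\times n$ sign matrix of rank $n-1$. Let $u,v$ be primitive integer vectors with no zero coordinate such that $u^{\rm T}M=0$, $Mv=0$ and $\|v\|_\infty\le\|u\|_\infty$. Then one can delete two rows of $M$, leaving a matrix $A$ of rank $n-2$, and choose $0\le K\le n-1$ so that:*

(i) *the plane lattice $\Lambda=\ker A\cap\mathbb Z^n$ satisfies $\|v\|^2\le\Gamma_K\det\Lambda$, where $\Gamma_K=ne^{\sqrt n}n^{0.3K}$;*

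(ii) *if $K\ge1$, then $A$ has a $q$-relation with $K-1$ zero entries and $q\ge n^{4/3}/K$.*

*Proof.* Choose $i$ with $|u_i|=U=\|u\|_\infty$. The adjugate of $M$ is a nonzero integer multiple of $vu^{\rm T}$, so Hadamard's inequality gives

$$U\|v\|_\infty\le n^{n/2}.\tag{11}$$

For a power $q$ of a prime $p$ with $q\mid u_i$, let $k(q)$ be the number of $j\ne i$ with $q\mid u_j$. Call $q$ *popular* if $qk(q)\ge n^{4/3}$, and *rare* otherwise. For $j\ne i$ put $g_j=\gcd(u_i,u_j)$ and

$$s_j=\sum_{q\mid g_j,\ q\text{ rare}}\log p,\qquad t_j=\sum_{q\mid g_j,\ q\text{ popular}}\frac{\log p}{k(q)}.$$

Then
$$\sum_js_j\le n^{4/3}\sum_{q<n^{4/3}}\frac{\log q}q=O(n^{4/3}\log^2n),\qquad\sum_jt_j\le\log U.$$

By Markov's inequality, some $j$ has both $s_j\le\sqrt n$ and $t_j\le1.1\log U/(n-1)$. Let $K$ be the largest $k(q)$ among the popular $q$ dividing $g_j$, with $K=0$ if there are none. Then

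$$g_j\le e^{\sqrt n}U^{1.1K/(n-1)}.\tag{12}$$

Delete the rows $M_i$ and $M_j$. The remaining rows are independent because $u$ has full support. If $K\ge1$, take a popular $q\mid g_j$ with $k(q)=K$, and reduce the other entries of $u$ modulo $q$. Every column $z$ of $M$ satisfies $u\cdot z=0$ and $u\cdot(z+\mathbf 1)/2=\frac12\sum_lu_l$. Since $u$ is primitive, we obtain the relation in (ii).

Extend $v$ to a basis $v,y$ of $\Lambda$. Then $My\ne0$ and $u_i(M_i\cdot y)+u_j(M_j\cdot y)=0$. Hence $M_j\cdot y$ is a nonzero multiple of $u_i/g_j$. The row $M_j$ has length $\sqrt n$ and is orthogonal to $v$, so the distance from $y$ to the line through $v$ is at least $U/(g_j\sqrt n)$. With (11) this gives

$$\frac{\|v\|^2}{\det\Lambda}\le\frac{ng_j\|v\|_\infty}U\le ng_j\min\big(1,n^{n/2}U^{-2}\big).$$

Insert (12). Its exponent of $U$ is less than $2$, so the resulting bound is largest at $U=n^{n/4}$, where it is at most $\Gamma_K$. □

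LEMMA 8. *The probability that $n$ random vectors of $\{-1,1\}^n$ contain a long circuit is at most $4^{-n}e^{C\sqrt n}$.*

*Proof.* Let the vectors be the rows of $M$. Lemma 4 covers circuits of $9$ to $n-1$ rows. If all $n$ rows form a circuit, then $M$ has rank $n-1$, and the columns in the support of the normal $v$ form a circuit. So Lemma 4 also covers the case in which this support has $9$ to $n-1$ elements.

In the remaining case both primitive null vectors $u,v$ have full support. By transposition we may assume $\|v\|_\infty\le\|u\|_\infty$, at the cost of a factor two. By Lemma 3 with $\gamma=2$ we may also assume $\rho(v)\le\rho_1=2^{-n+C\sqrt n}$. Apply Lemma 7, and fix one of the fewer than $n^2$ pairs of deleted rows.

If $A$ satisfies $F$, then $A$ and one deleted row determine $\pm v$, and the other deleted row must be orthogonal to $v$. This has probability at most $P(F)\rho_1$.

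Otherwise $K=0$ or $E_K$ holds. Two nonparallel vectors of $\Lambda$ span a parallelogram of area at least $\det\Lambda$. If both satisfy (i), the angle between them is therefore at least $1/\Gamma_K$. Hence $A$ and $K$ leave at most $2\pi\Gamma_K$ primitive candidates for $v$. For each candidate with $\rho(v)\le\rho_1$, the two deleted rows are both orthogonal to it with probability at most $\rho_1^2$.

By Lemmas 5 and 6, the total for the fixed pair of rows is at most

$$n^72^{-n}\rho_1+2\pi n^8e^{\sqrt n}\rho_1^2\sum_{K\ge0}(3n^{-1/30})^K\le4^{-n}e^{C\sqrt n}.$$

Summing over the pairs of rows proves the lemma. □

## 4. The Proof of the Main Theorem

We identify patterns with their indices. Any $n^3$ or fewer specified patterns of a random sample set have density at most $1+O(n^62^{-n})$ with respect to independent uniform patterns. We use this without further comment. We also use Hoeffding's inequality, which is valid for sampling without replacement.

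A *broken circuit* is a circuit with its least index removed. By the theorems of Zaslavsky and Whitney [19, Theorems 2.5 and 4.12], the number of regions of the arrangement $\{(X^\mu)^\perp\}$ equals the number of index sets containing no broken circuit. The number of regions is $D(\mathcal S)$. Sets with no broken circuit are independent, and the index $1$ lies in no broken circuit. Hence

$$D_0(m,n)-D(\mathcal S)=2|\mathcal B|,\tag{13}$$

where $\mathcal B$ is the family of sets $S\subset\{2,\dots,m\}$ with $|S|\le n-1$ that contain a broken circuit. In particular, Cover's formula holds if and only if $\mathcal S$ is in general position.

We next describe the circuits of at most $n$ patterns that are not long. There are none of size two. If $u\in R^s$ is the relation of a circuit of size $s$, then sign vectors span $u^\perp$, so $\rho(u)\ge2(s-1)2^{-s}$. By (a) this excludes $s=3$. For $s=4$ it forces all $|u_i|$ to be equal, since two nonzero entries of different moduli give $\rho(u)\le1/4$. Thus the dependent quadruples are circuits with a relation $X^a\pm X^b\pm X^c\pm X^d=0$. By (c) and inclusion–exclusion,

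$$P(\text{a given quadruple is dependent})=8(3/8)^n+O(4^{-n}).\tag{14}$$

We also have

$$P(\text{two given distinct quadruples are dependent})=O\big((5/32)^n\big).\tag{15}$$

To prove (15), note that the quadruples cannot share three patterns, since a three-dimensional space contains at most eight sign vectors. Fix the signs of both relations, and remove from each quadruple an index that is not in the other. Two different triples remain. In each coordinate both signed triple sums must be $\pm1$, which has probability at most $1-\frac14-\frac14+\frac18=\frac58$. The two removed entries are then forced, which gives a further factor $1/4$.

Finally, an $n$-element circuit that is not long spans either a pair hyperplane or a hyperplane whose normal has $3$ to $8$ nonzero coordinates. Let $\mathcal G$ be the family of hyperplanes of the latter kind that are spanned by sign vectors. Their normals are given by minors of sign matrices of order at most $7$, so $|\mathcal G|=O(n^8)$. By (a), each contains at most $3/8$ of the cube.

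*Proof of Theorem 1.* Put

$$R_1=\sum_{H\in\mathcal H}\binom{N_H-1}{n-1},\qquad R_2=Q\binom{m-4}{n-4}.$$

Let $S\subset\{2,\dots,m\}$ have $n-1$ elements. A *cause* of $S$ is either a pair hyperplane containing $S$ and some pattern earlier than all of $S$, or a dependent quadruple whose broken circuit lies in $S$. A set with a cause belongs to $\mathcal B$, because $n$ patterns in a hyperplane are dependent. The number of pairs consisting of a set and one of its causes is $R_1+R_2$.

We measure the difference between $|\mathcal B|$ and $R_1+R_2$ by the following quantities.

- $Y_1$ counts the choices of a set $S$ and two of its causes, both hyperplanes. $Y_2$ counts the choices in which at least one cause is a quadruple.
- $Z_1$ counts the index sets of size at most $n$ that contain a long circuit. $Z_2$ counts those that contain a circuit of size $5$ to $8$.
- $Z_3=\sum_{G\in\mathcal G}\binom{N_G}{n-1}$ and $Z_4=Q\sum_{j<n-4}\binom{m-4}j$.

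The number of sets with a cause lies between $R_1+R_2-Y_1-Y_2$ and $R_1+R_2$. A member of $\mathcal B$ with no cause is either counted in $Z_3$ or $Z_4$, or becomes a set counted in $Z_1$ or $Z_2$ after adding at most one index. Therefore

$$\big||\mathcal B|-R_1-R_2\big|\le(n+1)(Z_1+Z_2)+Z_3+Z_4+Y_1+Y_2.\tag{16}$$

Assume for now that $m\ge n$, and put $W=\sum_{k\le n}\binom mk$. Lemma 8 gives $EZ_1\le W4^{-n}e^{C\sqrt n}$, and (c) gives $EY_1\le Cn^4W4^{-n}$. So there is a constant $C_2$ such that, with probability at least $1-e^{-2\sqrt n}$,

$$(n+1)Z_1+Y_1\le W4^{-n}e^{C_2\sqrt n}.\tag{17}$$

Let $N=\max_{H\in\mathcal H}N_H$, which is at least $m/2$. By Hoeffding's inequality, with probability $1-e^{-cn}$ every $G\in\mathcal G$ has $N_G\le0.4m$. In that case

$$Z_3\le O(n^8)\,0.81^{n-1}\binom{N-1}{n-1}\le0.9^nR_1.\tag{18}$$

If $m\le n^3$, the first bound in (8) shows that with probability $1-e^{-cn}$ there is no circuit of size at most $8$. In that case

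$$Q=Z_2=Z_4=Y_2=0.\tag{19}$$

Put $C_0=2C_2$ and $m_0=\lfloor2n-C_0\sqrt n\rfloor$. We distinguish three ranges.

*The range $m\le m_0$.* First take $m=m_0$. Since $W\le2^m$, the right side of (17) is less than one, so $Z_1=0$. Also $0.4m<n-1$, so $Z_3=0$. Together with (19), this shows that every circuit of at most $n$ patterns consists of exactly $n$ patterns in a pair hyperplane.

This property passes to the first $m$ patterns for every $m\le m_0$. It implies that $Q=0$ and that each member of $\mathcal B$ has a cause. The cause is unique, since $n-1$ patterns in two different hyperplanes would be dependent. Thus $|\mathcal B|=R_1$, and (1) holds with $\vartheta=0$ for all $m\le m_0$ simultaneously.

*The range $m_0<m\le n^3$.* By (16), (18) and (19), it suffices to show that the right side of (17) is at most $e^{-2\sqrt n}R_1$. Put $m'=\max(m,2n)$.

For independent patterns, the counts in the $n-1$ hyperplanes $x_1=x_j$ are independent $\mathrm{Bin}(m,1/2)$ variables. By the central limit theorem, for any fixed $C_3$ there is $c>0$ with

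$$P(N\ge m'/2+C_3\sqrt n)\ge1-e^{-cn}\qquad(m_0\le m\le4n).\tag{20}$$

We assume this event when $m\le4n$. Then $N\ge n$ throughout the present range. Since $W\le(n+1)\binom{m'}n$ and $R_1\ge\frac nN\binom Nn$,

$$\frac W{R_1}\le n^4\prod_{i=0}^{n-1}\frac{m'-i}{N-i}.$$

If $m>4n$, every factor is at most $3$, which suffices. If $m\le4n$, then

$$\frac{m'-i}{m'/2-i}\le\frac{2n-i}{n-i},\qquad\frac{N-i}{m'/2-i}\ge1+\frac{C_3}{2\sqrt n}.$$

The product is therefore at most $\binom{2n}ne^{-C_3\sqrt n/3}\le4^ne^{-C_3\sqrt n/3}$. This suffices for $C_3=3C_2+9$.

*The range $m>n^3$.* Put $W_0=\binom{m-1}{n-1}$. Here $W\le mW_0$, and $N\ge m/2$ gives $R_1\ge2^{-n}W_0$. By (14),

$$ER_2=(2+o(1))\,m\binom{n-1}3(3/8)^nW_0.\tag{21}$$

If $m\ge1.3^n$, then (14) and (15) give

$$\frac{\operatorname{Var}Q}{(EQ)^2}=O\left(\frac{(8/3)^n}{m^4}+\frac{(10/9)^n}m+\Big(\frac23\Big)^n\right)\le e^{-cn}.\tag{22}$$

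If $m<1.3^n$, then $m(3/8)^n\le2^{-n}$. In both cases, with probability $1-e^{-cn}$,

$$R_1+R_2\ge\tfrac12\Delta,\qquad\Delta=\big(2^{-n}+m(3/8)^n\big)W_0.$$

We now bound the expectations of the error terms. By (8), $EZ_2\le n^{O(1)}m(5/16)^nW_0$. The bounds preceding (17) show that $EZ_1$ and $EY_1$ satisfy the same estimate. Since $Z_4\le(2n/m)R_2$, we have $EZ_4\le n^{O(1)}(3/8)^nW_0$. A quadruple that causes a given $S$ is specified by three indices of $S$ and one more index. Hence (14) and (15) give

$$EY_2\le n^{O(1)}\big(m(3/16)^n+m^2(5/32)^n\big)W_0.$$

As $m\le2^n$, each of these expectations is at most $n^{O(1)}(5/6)^n\Delta$. By Markov's inequality and (18), the right side of (16) is $O(0.9^n)(R_1+R_2)$ with probability $1-e^{-cn}$.

In each range the total failure probability is at most $e^{-2\sqrt n}+O(e^{-cn})$. The theorem now follows from (13). □

*Proof of Corollary 1.* By (20) at $m=m_0$, we have $T_n^*\le m_0$ with probability $1-e^{-cn}$. On the event used for the first range, general position fails at a time $m\le m_0$ exactly when some $N_H\ge n$. This proves the first assertion.

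It remains to find the law of $T_n^*$, for which we may use independent patterns. Let $m$ be the integer part of the threshold in (2), and put $z=(2n-m)/\sqrt m$. Then

$$\frac{z^2}2=2\log n-y-\frac12\log(8\pi\log n)+o(1).$$

The normal approximation to binomial tails, valid for $z=o(m^{1/6})$, gives

$$P(\mathrm{Bin}(m,1/2)\ge n)\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}}\sim\frac{e^y}{n^2}.$$

For $i<j$ consider the event that coordinates $i$ and $j$ agree on at least $n$ patterns or disagree on at least $n$ patterns. Its probability is $p_n\sim2e^y/n^2$. These events are pairwise independent, and each is independent of the family of events whose index pairs are disjoint from its own. By the Chen–Stein bound [20, Theorem 1], the probability that none occurs differs from $\exp(-\binom n2p_n)$ by $O(n^3p_n^2)=o(1)$. This proves (2). □

*Proof of Corollary 2.* With probability tending to one, $|N_H-m/2|\le2\sqrt{m\log n}$ for all $H\in\mathcal H$. Part (i) follows from (1), (19) and Stirling's formula.

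For $m>n^3$ the same bound gives $R_1=(1+o(1))n^22^{1-n}W_0$, and $D_0(m,n)=(2+o(1))W_0$. If $m\ge1.3^n$, then (21) and (22) give $R_2=(1+o(1))\frac13mn^3(3/8)^nW_0$ in probability. If $m<1.3^n$, then this expression is $o(R_1)$, and so is $R_2$ by Markov's inequality. Substituting in (1) proves (ii). □

## 5. Conclusion

We have obtained a function counting theorem for random bipolar patterns that covers every sample size. Cover's formula is exact until $n$ patterns lie in a pair hyperplane, which occurs about $\sqrt{8n\log n}$ patterns before the perceptron capacity $2n$. From then on, the lost dichotomies are accounted for by pairs of coordinates and, for exponentially large samples, by dependent quadruples. The count is exact up to $2n-C_0\sqrt n$ patterns. Beyond that point it determines the loss up to a relative error $e^{-\sqrt n}$, and we do not claim an exact formula there.
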